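# A Harmonic Law for the Tight Jobs in Open-Shop Energy Minimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a preemptive speed-scaling open shop with $m$ machines, $n>m$ jobs and a common deadline, at most $m-1$ jobs are tight, i.e. run without pause, in a schedule of least energy. Which jobs these are depends on the power functions of the machines. We ask how many jobs of one instance can be tight for some choice of strictly convex power functions. For $K$ choices the number is at most $\sum_{k=1}^K\lfloor (m-1)/k\rfloor$, and this is attained whenever $1,\dots,K$ divide $m-1$. For all choices together the worst case is $(1+o(1))\,m\ln m$. This remains so for identical machines, and also for power functions $s^{\alpha_i}$ with exponents in an arbitrarily short interval.

If all machines have the same power function $s^\alpha$, then at most $2m$ jobs are tight for some $\alpha>1$. A set of at most $2m$ jobs containing them can be found with $O(mn)$ arithmetic operations. Even so, the set of tight jobs can take exponentially many values as $\alpha$ varies. In each of these models the worst-case number of values is $2^{\Theta(m)}$.

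## I. INTRODUCTION

In the classical speed-scaling problems the scheduler does not need to know the power function. On one processor [14], and on identical processors with migration [1], a single schedule is optimal for all convex power functions. The preemptive open shop is different. Its optimum can be computed by the primal-dual algorithm of [3] or by convex cost flows [5], but it moves with the exponent $\alpha$ of the power function $s^\alpha$. This exponent is a property of the hardware, and it may differ between machines, as in [4].

Lennerstad [11] analyses the algorithm of [3] near the optimum. His contraction factor is a sum over the non-zero multipliers, and the key step, his Lemma 2, is that at most $m-1$ jobs are tight when $m<n$. That lemma concerns one fixed power function. Here we fix the works, let the power functions vary, and ask how many jobs can ever become tight. The constraints of all other jobs can be deleted without knowing the hardware.

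**Related work.** We know of no earlier study of this question. The closest result comes from another area. Asinowski, Keszegh and Miltzow [2] consider house allocation with $\mu$ applicants. They prove that at most $\sum_k\lfloor \mu/k\rfloor$ houses occur in Pareto optimal matchings, and give examples with about $\frac12\mu\log_2\mu$ such houses. We show that their problem embeds in ours, and we use their deletion argument.

Brian and Larson [8] study set systems in which no subfamily covers many points exactly once. The idea of weighting subsets as in Lubell's chain count, and iterating by substitution, is taken from a solution [9] of a problem on such systems. Lemma 6 below realizes this idea by preference lists. Exponentially many active sets along a one-parameter family are known for other convex problems, such as the Lasso [12].

**Problem formulation.** There are machines $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$, and we assume $2\le m<n$ throughout. Job $J_j$ needs work $w_{ij}\ge0$ on $M_i$. A pair with $w_{ij}>0$ is an *operation*, and every job and every machine has at least one. At any moment a machine serves at most one job, and a job uses at most one machine. Preemption is free. All work must be done in $[0,d]$, and after dividing the works by $d$ we may take $d=1$.

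At speed $s$, machine $M_i$ draws power $P_i(s)$. Each $P_i$ is assumed to be increasing, strictly convex and continuously differentiable, with $P_i(0)=0$ and $P_i(s)/s\to\infty$. We call $P=(P_1,\dots,P_m)$ a *profile*. Two classes of profiles are singled out:

- $\mathcal E[a,b]$, where $P_i(s)=s^{\alpha_i}$ with $a\le\alpha_i\le b$;
- $\mathcal I$, where $P_1=\dots=P_m$.

A profile in both classes has a *common exponent*. This is the model of [3] and [11].

**Contribution of this paper.** Theorem 1 shows that the bound $m-1$ of [11] is the first term of a harmonic sum. It determines the worst case asymptotically, with the leading constant, in each of the two classes. Theorem 2 shows that the logarithm disappears in their intersection. Theorem 3 bounds the number of different sets of tight jobs. None of the upper bounds depends on $n$ or on the works.

## II. THE CONVEX PROBLEM AND THE TIGHT JOBS

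### A. The convex problem

As in [3], each operation runs at a constant speed, and a schedule exists if and only if no machine and no job needs more than the available time. In terms of the processing times $t_{ij}>0$ of the operations, the problem is

$$\min\sum_{i,j}t_{ij}P_i(w_{ij}/t_{ij}),\qquad \sum_j t_{ij}\le1\ \ (1\le i\le m),\qquad \sum_i t_{ij}\le 1\ \ (1\le j\le n).$$

Pairs with $w_{ij}=0$ are omitted from all sums.

Put $Q_i(s)=sP_i'(s)-P_i(s)$. This function vanishes at $0$ and is strictly increasing. For $P_i(s)=s^\alpha$ it equals $(\alpha-1)s^\alpha$. The energy of an operation has derivative $-Q_i(w_{ij}/t_{ij})$ in $t_{ij}$, so it is strictly convex, and it tends to infinity as $t_{ij}\to0$. Hence there is a unique optimum.

From now on $t_{ij}$ denotes the optimal times and $S_{ij}=w_{ij}/t_{ij}$ the optimal speeds. A job or machine is *tight* if its constraint holds with equality. The *tight set* $T(P)$ is the set of tight jobs.

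### B. The complementary conditions

By the Karush-Kuhn-Tucker conditions, feasible times are optimal if and only if there are $B_i\ge0$ and $\Gamma_j\ge0$, positive only for tight machines and jobs, such that

$$Q_i(S_{ij})=B_i+\Gamma_j\quad\text{for all operations.}\tag{1}$$

Let $\underline S_i$ be the least speed of an operation on $M_i$. From (1) we get

$$\Gamma_j=0\ \text{ and }\ w_{ij}>0\quad\Longrightarrow\quad S_{ij}=\underline S_i\ \text{ and }\ M_i\text{ is tight.}\tag{2}$$

In particular, (2) applies to every job that is not tight.

### C. List systems

A *list system* consists of $\mu$ agents, each with a finite list of distinct jobs. The last job of each list is *private*, i.e. it occurs in no other list. Given an order of the agents, each agent in turn takes the first job on its list that is still free. This procedure is known as serial dictatorship. The set of $\mu$ jobs taken is an *outcome*. In the *trivial* system every list consists of a private job only.

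## III. MAIN RESULTS

Write $H_K=1+\frac12+\dots+\frac1K$.

**Theorem 1:**

(i) For every instance and any $K$ profiles,
$$|T(P^1)\cup\dots\cup T(P^K)|\le\sum_{k=1}^K\Big\lfloor\frac{m-1}{k}\Big\rfloor .$$
In particular, at most $(m-1)H_{m-1}$ jobs are tight for some profile.

(ii) If $1,\dots,K$ all divide $m-1$, then equality holds for some instance and some $K$ profiles.

(iii) As $m\to\infty$, there are instances in which $(1-o(1))\,m\ln m$ jobs are tight for some profile.

In (ii) and (iii) all $w_{ij}$ can be taken positive. The profiles can be required to lie in $\mathcal E[a,b]$, for any given $1<a<b$, or alternatively in $\mathcal I$.

**Theorem 2:** Let $1\le a<b\le\infty$. In every instance, at most $2^{1/a-1/b}m$ jobs are tight for some common exponent $\alpha\in[a,b]\cap(1,\infty)$. Moreover, $O(mn)$ arithmetic operations suffice to find a set of at most $2m$ jobs that contains the tight set of every common exponent $\alpha>1$.

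For $2\le\alpha\le3$ the bound is less than $1.123\,m$.

**Theorem 3:** Every instance has at most $\binom{2m}{m}$ different tight sets. For any $1<a<b$ and $m\ge5$, there is an instance in which the common exponents $\alpha\in[a,b]$ give at least $2^{\lfloor m/5\rfloor-1}$ different tight sets.

Section III-A contains the inequality behind Theorem 1(i). Section III-B turns outcomes of list systems into tight sets, and Section III-C constructs the list systems that we need. The theorems are proven in Sections III-D to III-F.

### A. Jobs that are tight only once

**Lemma 4:** For any profiles $P^1,\dots,P^k$, at most $m-1$ jobs are tight for exactly one of them.

*Proof.* Let $U$ be the set of these jobs, and let $\sigma(j)$ be the index of the profile for which $j\in U$ is tight. Superscripts indicate the profile.

Fix a machine $M_i$ and choose $\sigma$ so that $\underline S_i^\sigma$ is minimal. Let $j\in U$ have $w_{ij}>0$ and $\sigma(j)\ne\sigma$. Then $j$ is not tight for $P^\sigma$, so (2) gives

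$$t_{ij}^{\sigma(j)}\le\frac{w_{ij}}{\underline S_i^{\sigma(j)}}\le\frac{w_{ij}}{\underline S_i^{\sigma}}=t_{ij}^\sigma .$$

The inequality $t_{ij}^{\sigma(j)}\le t_{ij}^\sigma$ is trivial if $\sigma(j)=\sigma$. Therefore

$$\sum_{j\in U}t_{ij}^{\sigma(j)}\le\sum_{j\in U}t^\sigma_{ij}\le1.\tag{3}$$

When we sum over $i$, each $j\in U$ contributes $1$ on the left. Hence $|U|\le m<n$, and some job lies outside $U$. On a machine that this job uses, the last inequality of (3) is strict. Thus $|U|<m$. ∎

### B. From lists to power functions

**Lemma 5:** Let $1<a<b$, and consider a list system with $m-1$ agents. There is an instance with $m$ machines, $n>m$ jobs and all $w_{ij}>0$ in which every outcome equals $T(P)$ for some $P\in\mathcal E[a,b]$. There is also such an instance for the class $\mathcal I$.

*Proof.* Add new jobs until $n>m$, and extend each list at its end so that it contains all jobs. This changes no outcome. Put $\eta=2^{-m}/n$ and $\varepsilon=\eta/(2n)$. For $i<m$ let $w_{ij}=\Lambda\varepsilon^{r}$, where $r$ is the number of jobs before $j$ on the list of agent $i$. Let $w_{mj}=\Lambda$ for all $j$.

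There are finitely many orders, so it suffices to treat one order for all sufficiently large $\Lambda$. Renumber the agents so that the order is $1,\dots,m-1$, and let $\pi(i)$ be the job taken by agent $i$. Fix exponents $b\ge\alpha_1>\dots>\alpha_m\ge a$. We claim that for large $\Lambda$,

$$t_{i,\pi(i)}\ge1-2^{i-1}\eta\qquad(1\le i<m).\tag{4}$$

Assume (4) for all smaller indices, and put $j=\pi(i)$ and $\Delta=(2^{i-1}-1)\eta$. The jobs before $j$ on list $i$ are among $\pi(1),\dots,\pi(i-1)$, so they use total time at most $\Delta$ on $M_i$. Likewise, $M_1,\dots,M_{i-1}$ spend total time at most $\Delta$ on $j$. Suppose that (4) fails, i.e. $t_{ij}<1-\Delta-\eta$.

If $B_i>0$, then $M_i$ is tight, so some job after $j$ on list $i$ uses time at least $\eta/n$ on $M_i$. Its speed is at most $\varepsilon w_{ij}n/\eta=w_{ij}/2$. In any case, then, (1) gives

$$B_i\le Q_i(w_{ij}/2)\le\tfrac12Q_i(w_{ij}).$$

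Since $S_{ij}\ge w_{ij}$, it follows that

$$\Gamma_j\ge\tfrac12Q_i(w_{ij})\ge\tfrac12(\alpha_i-1)(\Lambda\varepsilon^n)^{\alpha_i}.$$

Thus $j$ is tight, and some $M_h$ with $h>i$ spends time at least $\eta/m$ on it. This gives

$$\Gamma_j\le(\alpha_h-1)(\Lambda m/\eta)^{\alpha_h}.$$

As $\alpha_h<\alpha_i$, the two bounds are incompatible for large $\Lambda$. This proves (4).

Now suppose that $\Gamma_j=0$ for some $j=\pi(i)$. By (2), $M_m$ is tight and $j$ has the least speed there. All works on $M_m$ are equal, so $t_{mj}\ge1/n$. With (4), the total time of $j$ exceeds $1$, which is impossible. Hence all $m-1$ jobs of the outcome have positive multipliers. By Lemma 4 with $k=1$, no other job is tight. This settles the class $\mathcal E[a,b]$.

For the class $\mathcal I$, let $L$ exceed the ratio of any two speeds in the finitely many optima just found. Multiply the works on $M_i$ by $L^i$. Consider one of these optima and keep its times, so that the speeds become $L^iS_{ij}$. Take $c>\max_{i,j}(B_i+\Gamma_j)$ and prescribe

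$$Q(L^iS_{ij})=ic+B_i+\Gamma_j .$$

These values define a positive, strictly increasing function on a finite set. Within one machine this follows from (1), and between machines from the choice of $L$ and $c$.

Extend $Q$ to a smooth function with $Q'>0$ on $(0,\infty)$ that equals a positive multiple of $s^2$ near $0$ and near $\infty$. Give every machine the power function

$$P_0(s)=s\int_0^sQ(x)x^{-2}\,dx .$$

Then $sP_0'-P_0=Q$ and $P_0''=Q'/s>0$, and $P_0$ satisfies our assumptions. All machines are tight by (2), since some job is not tight and all works are positive. So (1) holds with the multipliers $ic+B_i$ and $\Gamma_j$. The same times are therefore optimal, and the tight set is unchanged. ∎

### C. Lists whose outcomes cover many jobs

**Lemma 6:** Suppose that $1,\dots,K$ divide $\mu$. Let $\mathcal L$ be a list system with $\mu/K$ agents in which $N$ outcomes cover $R$ jobs. Then there is a list system with $\mu$ agents in which $KN$ outcomes cover $KR+\mu(H_K-1)$ jobs.

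*Proof.* For $1\le k\le K$ put

$$c_k=\frac{\mu}{k\binom Kk}=\mu\int_0^1x^{k-1}(1-x)^{K-k}dx .$$

As observed in [13], the integral is an integer combination of $1,\frac12,\dots,\frac1K$. Hence $c_k$ is an integer.

For each $A\subseteq\{1,\dots,K\}$ of size $k\ge2$ and each $\sigma\in A$, send $c_k$ units of flow from $A$ to $A\setminus\{\sigma\}$. A set of size $k<K$ receives $(K-k)c_{k+1}=kc_k$ units. So the flow splits into $\mu$ chains

$$\{1,\dots,K\}=A_K\supset A_{K-1}\supset\dots\supset A_1,\qquad |A_k|=k,$$

and $\mu/K$ of them end in each singleton. These chains, counted with multiplicity, are the agents.

For each $A$ of size $k\ge2$, divide the $kc_k$ agents passing through $A$ into $c_k$ teams. Do this so that, for every $\sigma\in A$, exactly one member of each team continues to $A\setminus\{\sigma\}$. Create one job of *type* $A$ for each team. The number of team jobs is

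$$\sum_{k=2}^K\binom Kk c_k=\mu(H_K-1).$$

Take also disjoint copies $\mathcal L_1,\dots,\mathcal L_K$ of $\mathcal L$, and identify the agents of $\mathcal L_\sigma$ with the chains ending in $\{\sigma\}$. Each agent lists the jobs of its teams, of types $A_K,\dots,A_2$ in this order, followed by its list in its copy of $\mathcal L$.

Fix $\sigma$. The *rank* of an agent is the least $k$ with $\sigma\in A_k$. Let the agents choose in order of decreasing rank. We claim that each agent of rank $k\ge2$ takes its team job of type $A_k$. A team of type $A\ni\sigma$ has exactly one member of rank $|A|$. So the claim for rank $k$ implies that all jobs whose type has size $k$ and contains $\sigma$ are taken.

The claim follows by induction along the order. When an agent of rank $k$ chooses, its jobs of types $A_K,\dots,A_{k+1}$ are gone, since these types contain $\sigma$. Its job of type $A_k$ is free, since the earlier agents took jobs of larger types or of other teams.

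Finally, the agents of rank $1$ are those of $\mathcal L_\sigma$. They find all their team jobs taken, and can be ordered to produce any outcome of $\mathcal L_\sigma$. Letting $\sigma$ vary, we obtain $KN$ outcomes that cover all team jobs and $R$ jobs of each copy. ∎

### D. Proof of Theorem 1

(i) We argue as in [2]. Among any $k$ profiles, Lemma 4 provides one for which at most $\lfloor(m-1)/k\rfloor$ tight jobs are tight for none of the others. Deleting this profile removes at most that many jobs from the union. Doing so for $k=K,\dots,1$ proves the inequality. The terms with $k\ge m$ vanish, and finitely many profiles account for all jobs that are ever tight. This gives the second statement.

(ii) Apply Lemma 6 with $\mu=m-1$ and the trivial system $\mathcal L$. Then $K$ outcomes cover $(m-1)H_K$ jobs, and Lemma 5 turns these outcomes into tight sets.

(iii) Fix $K\ge2$. Start from the trivial system with $K!$ agents and apply Lemma 6 $r$ times. The result has $\nu=K!\,K^r$ agents, and by induction its outcomes cover $\nu\,(1+r(H_K-1))$ jobs.

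For large $\mu=m-1$, take the largest $r$ with $\nu\le\mu/K$. Then $r=\ln\mu/\ln K-O_K(1)$. Disjoint copies of this system use at least $(1-1/K)\mu$ of the $\mu$ agents, and each remaining agent gets a private job. By Lemma 5, there is an instance in which at least

$$\Big(1-\frac1K\Big)\frac{H_K-1}{\ln K}\,\mu\ln\mu-O_K(\mu)$$

jobs are tight for some profile of the required class. The coefficient tends to $1$ as $K\to\infty$. ∎

### E. Proof of Theorem 2

Put $\kappa=2^{1/a-1/b}$, and let $\|\cdot\|_b$ be the $\ell_b$-norm on $\mathbb R^2$. We compare all exponents with one reference solution, in which each machine has time $\kappa$. It consists of numbers $u_i^*,v_j^*\ge0$ such that the times $t_{ij}^*=w_{ij}/\|(u_i^*,v_j^*)\|_b$ satisfy

$$\sum_jt^*_{ij}\le\kappa,\ \text{ with equality if }u_i^*>0;\qquad \sum_it^*_{ij}\le1,\ \text{ with equality if }v_j^*>0 .$$

For $b<\infty$ these numbers come from (1), applied with exponent $b$ and machine bound $\kappa$.

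For $b=\infty$ we use progressive filling [6]. Give all operations a common speed $s$, and lower $s$ from infinity. When a machine or job with an unfrozen operation reaches its time limit, set its number $u_i^*$ or $v_j^*$ equal to $s$, and freeze the speeds of its operations. Continue until all operations are frozen, and set the remaining numbers to $0$. Each operation then has speed $\max(u_i^*,v_j^*)$, as required.

Let $C$ be the set of jobs with $\sum_it_{ij}^*=1$. Then $|C|\le\kappa m$. We show that $C$ contains the tight set $T$ of each admissible exponent $\alpha$. The comparison is of the kind used for stable matchings [10].

By (1), $S_{ij}=\|(u_i,v_j)\|_\alpha$, where $u_i^\alpha=B_i/(\alpha-1)$ and $v_j^\alpha=\Gamma_j/(\alpha-1)$. Put $\hat t_{ij}=w_{ij}/\|(u_i,v_j)\|_b$. Since $\|\cdot\|_b\le\|\cdot\|_\alpha\le\kappa\|\cdot\|_b$, we have $t_{ij}\le\hat t_{ij}\le\kappa t_{ij}$. Define

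$$X=\{i:u_i<u_i^*\},\qquad Y=\{j\in T:v_j\ge v_j^*\},\qquad D_{ij}=\hat t_{ij}-t^*_{ij}.$$

Note that $v_j\le v_j^*$ for all $j\notin Y$. Hence:

- $\sum_jD_{ij}\le\kappa-\kappa=0$ for $i\in X$;
- $D_{ij}\ge0$ for $i\in X$ and $j\notin Y$;
- $D_{ij}\le0$ for $i\notin X$ and $j\in Y$.

It follows that $\sum_{j\in Y}D_{ij}\le0$ for every $i$, and so

$$|Y|\le\sum_{j\in Y}\sum_i\hat t_{ij}\le\sum_{j\in Y}\sum_it^*_{ij}\le|Y| .$$

Thus $Y\subseteq C$. A job in $T\setminus Y$ has $v_j^*>0$ and also belongs to $C$.

For $a=1$ and $b=\infty$ we have $\kappa=2$. Each freezing step belongs to a machine or to a job of $C$, so there are at most $3m$ steps. If we store the frozen time and the unfrozen work of every machine and job, a step costs $O(m+n)$ operations. The total is $O(mn)$. ∎

### F. Proof of Theorem 3

*The upper bound.* The argument is of the set-pair type [7]. For a set $A$ of jobs write $w_i(A)=\sum_{j\in A}w_{ij}$, and define $t_i(A)$ likewise. For $j\notin A$ put

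$$p_j(A)=\sum_{i:\,w_{ij}>0}\frac{w_{ij}}{w_i(A^c)},\qquad \partial A=\{j\notin A:p_j(A)\ge1\}.$$

Since $\sum_{j\notin A}p_j(A)\le m$, we have $|\partial A|\le m$. Also, $p_j(A)$ does not decrease when $A$ grows.

Let $T$ be a tight set and $A\subsetneq T$. We claim that $T$ meets $\partial A$. Consider a machine with $w_i(T\setminus A)>0$, and put $x=t_i(T\setminus A)$. Then $\underline S_i\,x\le w_i(T\setminus A)$, and (2) gives $w_i(T^c)=\underline S_i\,t_i(T^c)\le\underline S_i(1-x)$. Therefore $x\,w_i(T^c)\le(1-x)\,w_i(T\setminus A)$, that is,

$$t_i(T\setminus A)\le\frac{w_i(T\setminus A)}{w_i(A^c)} .$$

Summing over these machines gives $|T\setminus A|\le\sum_{j\in T\setminus A}p_j(A)$, which proves the claim.

Now start with $A=\emptyset$. As long as $\partial A$ contains a job not yet asked about, ask whether the first such job is in $T$, and add it to $A$ if so. By the claim, the procedure ends with $A=T$.

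At most $m$ answers are "yes". A job with answer "no" stays in $\partial A$, so at most $m$ answers are "no". The answers determine $T$, and no complete answer sequence is a proper prefix of another. Extending each sequence to one with exactly $m$ answers of each kind is therefore injective. This gives the bound $\binom{2m}m$.

*The lower bound.* Given a graph with works $w_e$ on its edges, create a machine and a job for each vertex, and put $w_{ij}=w_{ji}=w_e$ for each edge $e=ij$. For a common exponent the optimum is symmetric, by uniqueness. It therefore minimizes $\sum_ew_e^\alpha t_e^{1-\alpha}$ subject to total time at most $1$ at each vertex.

Divide the edges into levels $0,1,2,\dots$, and let $E_h$ be the energy of level $h$. The *greedy times* $t^g$ are obtained by minimizing $E_0$, then minimizing $E_1$ within the time left at the vertices, and so on.

**Lemma 7:** Fix $\alpha>1$. Suppose that every edge has positive time left at both ends when its level is reached. Multiply the works of level $h$ by $\Lambda^{-h}$. Then the optimal times $t^\Lambda$ tend to $t^g$ as $\Lambda\to\infty$.

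*Proof.* The objective is $\sum_h\Lambda^{-h\alpha}E_h$. Assume convergence on the levels below $h$, and fix $0<\delta<1$. Keep $t^\Lambda$ on those levels and use $(1-\delta)t^g$ on all others. For large $\Lambda$ this is feasible, so optimality gives

$$\limsup_{\Lambda\to\infty} E_h(t^\Lambda)\le(1-\delta)^{1-\alpha}E_h(t^g).$$

Let $\delta\to0$. Every limit point of the times on level $h$ is then positive, fits into the time left by $t^g$, and has energy at most $E_h(t^g)$. By strict convexity it agrees with $t^g$. ∎

Let $k=\lfloor m/5\rfloor-1$. Level $0$ is a path $o_1o_2o_3z_0$ with unit works. If its middle edge gets time $x$, the best time for the other two is $1-x$. Minimizing $x^{1-\alpha}+2(1-x)^{1-\alpha}$ shows that the time left at $z_0$ is

$$x_0=\frac1{1+2^{1/\alpha}} .$$

As $\alpha$ runs through $(a,b)$, $x_0$ runs through an open interval $I_0\subset(0,1)$.

For $h=0,\dots,k-1$, suppose that the time left at $z_h$ is $x_h\in(0,1)$ and that an open interval $I_h\subset(0,1)$ with midpoint $\xi_h$ is given. Add vertices $p_h,p_h',q_h,r_h,z_{h+1}$ and the following three levels, where $y_h=\max(x_h,\xi_h)$.

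| Level | Edges | Works | Greedy times |
|---|---|---|---|
| $3h+1$ | $z_hp_h,\ z_hq_h$ | $1,\ 1$ | $x_h/2,\ x_h/2$ |
| $3h+2$ | $p_hp_h',\ p_hz_{h+1}$ | $1,\ 1$ | $1/2-x_h/4,\ 1/2-x_h/4$ |
| $3h+3$ | $r_hq_h,\ r_hz_{h+1}$ | $1-\xi_h/2,\ \xi_h/2$ | $1-y_h/2,\ y_h/2$ |

On each level, two edges divide the time at their common vertex in proportion to their works. The only exception occurs on the last level when $x_h>\xi_h$. There the edge $r_hq_h$ is limited by the time $1-x_h/2$ left at $q_h$, and the other edge gets the rest. All times are positive, and the time left at $z_{h+1}$ is

$$x_{h+1}=\frac12+\frac{x_h}4-\frac{y_h}2=\frac12-\frac{\xi_h+|x_h-\xi_h|}{4}.$$

This map sends the two open halves of $I_h$ onto one and the same open interval $I_{h+1}\subset(0,1)$. Consequently, each of the $2^k$ strict sign patterns of $(x_h-\xi_h)_{h<k}$ occurs for some $\alpha\in(a,b)$. Choose one exponent for each pattern, and take $\Lambda$ in Lemma 7 large enough for all of them.

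If $x_h<\xi_h$, the total time of job $q_h$ tends to $1-(\xi_h-x_h)/2$, so this job is not tight. If $x_h>\xi_h$, the speeds of the jobs $q_h$ and $z_{h+1}$ on machine $r_h$, multiplied by $\Lambda^{3h+3}$, tend to

$$\frac{2-\xi_h}{2-x_h}>1\qquad\text{and}\qquad\frac{\xi_h}{x_h}<1 .$$

Then $q_h$ is tight by (2). Hence the $2^k$ tight sets are different.

The construction uses $5k+4<m$ machines and equally many jobs. Give each remaining machine two jobs of its own, so that $n>m$. This completes the proof of Theorem 3. ∎

## IV. CONCLUSIONS

For one profile at most $m-1$ jobs are tight. Over all profiles the worst case is $(1+o(1))\,m\ln m$. Neither identical machines nor power laws alone reduce this asymptotically, but together they bring it down to at most $2m$. The list systems of Section III-D also show that the leading constant of the house allocation bound in [2] is sharp.

Theorem 2 provides a preprocessing step whose cost is of the same order as one round of the algorithm studied in [11]. The constraints of the jobs outside $C$ are inactive for every common exponent, so they can be deleted. By (2), the operations of these jobs on each machine can then be merged. What remains has at most $m(2m+1)$ variables and is valid for all $\alpha>1$ at once.

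Some questions remain. We have not shown that the factor $2^{1/a-1/b}$ is best possible, and the two bases in Theorem 3 differ. Our lower bounds also use works that span many orders of magnitude. It would be of interest to know how large this span must be for the logarithm in Theorem 1 to appear.
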